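# Reversal of stochastic dominance under a change of bandwidth in beta kernel quantile estimation

Claude

*Autonomous unpublished manuscript*

---

Suppose that the beta kernel quantile estimate of one sample, censored or not, lies above that of another at bandwidth $b$. We ask whether this order survives at a larger bandwidth $c$. It survives for all samples if and only if $\delta=1/b-1/c$ is an integer. For every other pair of bandwidths, there are samples whose order is reversed at all levels at once. For non-integer $\delta$ and $c\le 1/2$, the least number of crossings of the unsmoothed curves that permits a reversal at some level is exactly $2\lceil\delta\rceil+1$. For a fixed non-integer $\delta$ and a fixed interior level, the largest reversal, relative to the uniform distance between the unsmoothed curves, is asymptotic to an explicit multiple of $b^{\lceil\delta\rceil+1}$ as $b\to0$. An example with five observations per sample is given.

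---

KEY WORDS: Beta kernel; Quantile; Bandwidth; Censoring; Stochastic order; Exponential sums

## 1 INTRODUCTION

Let $\hat Q$ be the product-limit (PL) quantile function of a right-censored sample, with the largest observation treated as uncensored. Following the work of Chen (1999, 2000) on densities and regression curves, Park (2006) estimates the quantile function by $\mathcal B_b\hat Q$, where

$$
\mathcal B_bg(p)=\int_0^1g(t)K_b(t;p)\,dt,\qquad
K_b(t;p)=\frac{t^{p/b}(1-t)^{(1-p)/b}}{\mathrm B\big(p/b+1,\,(1-p)/b+1\big)},\qquad 0\le p\le1 .
$$

The estimate is itself a quantile function. For two samples, $\mathcal B_b\hat Q_1\ge\mathcal B_b\hat Q_2$ on $[0,1]$ therefore means that the first fitted distribution stochastically dominates the second. Since the bandwidth is hard to choose, it is natural to ask whether further smoothing can overturn this conclusion.

With a Gaussian kernel on the whole line it cannot, because the smoother curve is an average of the rougher one. The same semigroup property underlies the work of Silverman (1981) and Chaudhuri and Marron (2000). Hall *et al.* (2004) studied how mode counts behave for convolution kernels that lack it. For beta densities there is a shift identity, which writes each one as a mixture of two whose parameter sum is larger by one. It yields the classical recurrence for expected order statistics (David and Nagaraja, 2003), and it obstructs the identifiability of beta and Dirichlet mixtures (Nguyen and Gupta, 2026; Le *et al.*, 2026). It links two bandwidths $b<c$ only when $\delta=1/b-1/c$ is an integer.

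For other $\delta$, the closest results concern powers of positive matrices. The kernel $(1+e^{u+v})^\delta$ is totally nonnegative of order $n$ exactly when $\delta$ is an integer or $\delta\ge n-2$; see Khare (2020), who builds on FitzGerald and Horn (1977) and Jain (2017). In particular, $(1+e^u)^\delta$ is not the Laplace transform of a positive measure for non-integer $\delta$. This classical fact shows that the averaging property fails. It does not show whether the order can be reversed at every level, or how large a reversal can be.

In this paper we show that the shift identity is the only link between the differences of estimated curves at different bandwidths. We then find the exact number of crossings needed for a reversal and the asymptotic size of the largest one. The main tool is an interpolation theorem for $(1+e^u)^\delta$ by positive exponential sums at arbitrary nodes.

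## 2 THE DIFFERENCE OF TWO BETA KERNEL ESTIMATES

In this section, we fix notation and record two identities. We call $g=\hat Q_1-\hat Q_2$ a *sample difference*. Its number of crossings $S(g)$ is the least $s$ for which there are $t_1<\dots<t_s$ in $(0,1)$ and $\varepsilon=\pm1$ with $\varepsilon g(t)\prod_i(t-t_i)\ge0$ almost everywhere.

Let $b<c$. We say that $g$ has a *reversal at* $p$ if $\mathcal B_bg\ge0$ on $[0,1]$ and $\mathcal B_cg(p)<0$. The reversal is *complete* if $\mathcal B_bg>0>\mathcal B_cg$ on $[0,1]$.

**Lemma 1.** *Every bounded measurable $g$ is the $L^1$ limit of sample differences $g_n$ with $\|g_n\|_\infty\le\|g\|_\infty$. If $g$ is piecewise continuous, one can also have $S(g_n)\le S(g)$.*

*Proof.* On $((i-1)/n,i/n]$, let $g_n$ equal the average $\gamma_i$ of $g$. In the piecewise continuous case, let $\gamma_i$ instead be the value of $g$ at a continuity point in that interval. For $C>2\|g\|_\infty$, the uncensored samples $\{Ci+\gamma_i\}_{i\le n}$ and $\{Ci\}_{i\le n}$ have difference $g_n$. □

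The kernels are bounded, so $\mathcal B_bg_n\to\mathcal B_bg$ uniformly in $p$ and in $b$ on compact subsets of $(0,\infty)$. Strict inequalities therefore pass from $g$ to $g_n$ for large $n$.

Throughout, we write

$$
m=1/b,\qquad \ell=1/c,\qquad\delta=m-\ell,\qquad u=\log\frac t{1-t},\qquad M(u)=(1+e^u)^\delta=(1-t)^{-\delta},
$$

and we regard functions of $t$ as functions of $u$. For a level $p$, put $x=\ell p$, $y=\ell(1-p)$ and $I_p=[-x,\delta+y]$. Define a weight by $\omega(u)\,du=K_c(t;p)\,dt/M(u)$. Then $\mathcal B_cg(p)=\int gM\omega\,du$. Since $e^{\lambda u}/M=t^\lambda(1-t)^{\delta-\lambda}$, we also have

$$
\int g\,e^{\lambda u}\omega\,du=\frac{\mathrm B(x+\lambda+1,\,y+\delta-\lambda+1)}{\mathrm B(x+1,\,y+1)}\;\mathcal B_bg\big(b(x+\lambda)\big),\qquad\lambda\in I_p. \tag{1}
$$

As $\lambda$ runs over $I_p$, the level $b(x+\lambda)$ runs over $[0,1]$. If $\delta$ is an integer, the binomial expansion of $M$ gives the iterated shift identity

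$$
\mathcal B_cg(p)=\sum_{j=0}^\delta w_j\,\mathcal B_bg\big(b(x+j)\big),\qquad
w_j=\binom\delta j\frac{\mathrm B(x+j+1,\,y+\delta-j+1)}{\mathrm B(x+1,\,y+1)}. \tag{2}
$$

The $w_j$ are positive and sum to one.

For a finite measure $\mu$, write $\hat\mu(u)=\int e^{\lambda u}\mu(d\lambda)$. If $\mathcal B_bg\ge0$ on $[0,1]$ and $\mu$ is a positive measure on $I_p$, then (1) gives, for every $\delta$,

$$
-\mathcal B_cg(p)\le\int g\,(\hat\mu-M)\,\omega\,du. \tag{3}
$$

## 3 THE RELATION BETWEEN ESTIMATES AT DIFFERENT BANDWIDTHS

In this section, we show that (2) is the only constraint on the smoothed differences, even over a continuum of bandwidths.

**Theorem 2.** *Let $A\subset(0,\infty)$ be compact, and let $\phi_b(p)$ be continuous on $[0,1]\times A$. Then $\phi$ is a uniform limit of functions $\mathcal B_bg(p)$, with $g$ a sample difference, if and only if $\phi_c(p)=\sum_jw_j\phi_b(b(x+j))$ for all $p$ and all $b<c$ in $A$ for which $1/b-1/c$ is an integer.*

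*Proof.* Necessity follows from (2). For sufficiency, let $\sigma$ be a finite signed measure on $[0,1]\times A$ that annihilates $\mathcal B_bg(p)$ for every bounded $g$. By Lemma 1 and the Hahn–Banach theorem, it is enough to prove $\int\phi\,d\sigma=0$.

For $c\in A$, let $\tau(c)$ be the smallest $b\in A$ such that $1/b-1/c$ is a nonnegative integer. This is a Borel function. Move the mass at $(p,c)$ to the points $(b(x+j),b)$ with $b=\tau(c)$, in the proportions $w_j$. This changes neither $\int\phi\,d\sigma$ nor the integrals of $\mathcal B_bg(p)$. We may thus assume that $\sigma$ is carried by bandwidths with $\tau(b)=b$. On this Borel set, the map $b\mapsto1/b \bmod 1$ is injective.

Divide $\sigma$ by the beta function in the kernel and use the coordinates $(\xi,m)=(p/b,1/b)$. Call the resulting compactly supported measure $\tilde\sigma$. The function

$$
\Psi(u,v)=\int e^{\xi u-mv}\,d\tilde\sigma(\xi,m)
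$$

is entire. Since $t^\xi(1-t)^{m-\xi}=e^{\xi u}(1+e^u)^{-m}$, the assumption on $\sigma$ says that $\Psi(u,\log(1+e^u))=0$ for real $u$. Continuing analytically around $u=\pi i$, we get

$$
\Psi\big(u,\log(1+e^u)+2\pi ij\big)=0,\qquad u\in\mathbb R,\ j\in\mathbb Z .
$$

Fix a real $u$. The image of $e^{\xi u}(1+e^u)^{-m}\tilde\sigma$ under $m\bmod1$ has all its Fourier coefficients equal to zero, so it vanishes. By injectivity, the image under $m$ vanishes too. Integrating $(1+e^u)^me^{-mv}$ against this image gives $\Psi(u,v)=0$ for all real $u,v$. Hence $\tilde\sigma=0$. □

**Corollary 3.** *If $\delta$ is an integer, no sample difference has a reversal. Otherwise, some sample difference has a complete reversal. In the latter case there are also two continuous lifetime distributions with bounded supports for which, almost surely, a complete reversal occurs for all large sample sizes. This holds under any independent censoring that exceeds both supports with positive probability.*

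*Proof.* The first claim follows from (2). For the second, apply Theorem 2 with $A=\{b,c\}$, $\phi_b=1$ and $\phi_c=-1$.

By $L^1$ approximation, some polynomial $g$ also has a complete reversal. For large $C$, the functions $Q_2(t)=C(1+t)$ and $Q_1=Q_2+g$ are positive and strictly increasing. Take them as the true quantile functions. Strong consistency of the PL estimator (Stute and Wang, 1993) gives $\hat Q_i\to Q_i$ pointwise and boundedly on $(0,1)$, almost surely. Thus $\hat Q_1-\hat Q_2\to g$ in $L^1$. □

No other kernel of the same exponential form on $(0,1)$ avoids the problem. In the next statement, the beta kernel is the case $a=1$, $\theta=u$ and $\psi(\theta)=\log(1+e^\theta)$.

**Proposition 4.** *Let $a$, $\theta$ and $\psi$ be continuous, with $a$ positive, $\theta$ strictly increasing, and $\psi$ not affine on the range of $\theta$. Suppose that, for all $p\in[0,1]$ and $b>0$, the kernel is a probability density on $(0,1)$ proportional to $a(t)\exp[\{p\theta(t)-\psi(\theta(t))\}/b]$. Then there is $d>0$ such that some sample difference has a complete reversal whenever $\delta/d$ is not an integer.*

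*Proof.* For fixed $b$, the kernels are continuous in $p$ and have a common integrable majorant. Their mixtures over $p$ therefore form a compact convex subset of $L^1$. If the sets for $b$ and $c$ are disjoint, a bounded function separates them strictly. Subtracting a constant and applying Lemma 1 gives a complete reversal.

If the sets meet, then $e^{\delta\psi}=\hat\mu/\hat\nu$ on the range of $\theta$, for nonzero positive measures $\mu,\nu$ with compact support. If this quotient had no complex zero or pole, Hadamard's factorization would make $\psi$ affine. So $\psi'$ extends to a meromorphic function with a nonzero real residue, and all residues of $\delta\psi'$ are integers. The extension does not depend on $b$ or $c$. Fix one nonzero residue $\varrho$ of $\psi'$ and take $d=1/|\varrho|$. If the sets never meet, any $d$ will do. □

## 4 THE NUMBER OF CROSSINGS NEEDED FOR A REVERSAL

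In this section and the next, the kernel is the beta kernel and $\delta$ is not an integer. We put

$$
k=\lceil\delta\rceil,\qquad r=k+1,\qquad D=d/du,\qquad (a)_n=a(a-1)\cdots(a-n+1).
$$

Thus $(\delta)_n>0$ for $n\le k$, and $(\delta)_r<0$. Zeros are counted with multiplicity. By Rolle's theorem, the operator $D-\lambda=e^{\lambda u}De^{-\lambda u}$ lowers the number of real zeros by at most one. In particular, if a polynomial $q$ of degree $n$ has only real roots, a nonzero element of $\ker q(D)$ has at most $n-1$ real zeros.

The proof of the following lemma combines a count of zeros with a deformation of the nodes, a method used for matrices by Jain (2017) and Khare (2020).

**Lemma 5.** *For every $\mathbf u=(u_1,\dots,u_{2r})\in\mathbb R^{2r}$, there is a unique real sum $f_{\mathbf u}(u)=\sum_{j=1}^ra_je^{\lambda_ju}$ that agrees with $M$ at these nodes, counted with multiplicity. Its parameters are continuous in $\mathbf u$ and satisfy*

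$$
a_j>0,\qquad\delta-k<\lambda_1<\dots<\lambda_r<k. \tag{4}
$$

*Moreover,*

$$
f_{\mathbf u}(u)-M(u)=h(\mathbf u,u)\prod_{i=1}^{2r}(u-u_i), \tag{5}
$$

*where $h$ is continuous and positive. If all nodes equal $u_0=\log\{t_0/(1-t_0)\}$, then*

$$
h(\mathbf u,u_0)=M(u_0)\,\frac{r!\,|(\delta)_r|}{(2r)!}\,\{t_0(1-t_0)\}^r. \tag{6}
$$

*Proof.* The difference of two interpolants has at most $2r$ terms and at least $2r$ zeros. This proves uniqueness. We also note that the reflection $f(u)\mapsto e^{\delta u}f(-u)$ fixes $M$ and replaces each exponent $\lambda$ by $\delta-\lambda$.

*Step 1: counting zeros.* With $w=e^u$, we have $(D)_n=w^n(d/dw)^n$, so $(D)_nM=(\delta)_nt^nM$. Hence

$$
q(D)M=(Tq)(t)\,M
$$

for every polynomial $q$, where $T$ is the linear map sending $(\lambda)_n$ to $(\delta)_nt^n$. This map is a bijection that preserves degree.

Let $f$ be a sum of $n$ exponentials, and let $q$ be the monic polynomial whose roots are their exponents. If $f-M$ has $N$ real zeros, then $Tq$ has at least $N-n$ zeros in $(0,1)$. Thus $N\le2n$, and equality forces all zeros of $Tq$ to lie in $(0,1)$.

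*Step 2: a barrier at $k$.* Let $q$ be monic of degree $n\le r$. Suppose that $Tq=(\delta)_nP$, where the monic polynomial $P$ has all its zeros in $(0,1)$. We claim that $q(k)>0$.

Let $1/Y$ have the beta distribution with parameters $\delta+1$ and $k-\delta$. Then $Y>1$, and $\mathrm EY^i=(k)_i/(\delta)_i$ for $i\le k$. Also $(k)_r=0$. Expanding $P$ in powers of $t$ gives

$$
q(k)=(\delta)_n\,\mathrm EP(Y)\quad(n\le k),\qquad
q(k)=|(\delta)_r|\,\mathrm E\{Y^r-P(Y)\}\quad(n=r). \tag{7}
$$

Both expressions are positive, since each linear factor of $P(Y)$ lies strictly between $0$ and $Y$.

*Step 3: coincident nodes.* Define monic polynomials $q_n$ by $Tq_n=(\delta)_n(t-t_0)^n$. These are the Krawtchouk polynomials with non-integer parameter $\delta$. From $Dt=t(1-t)$ and $DM=\delta tM$, we get $T(\lambda q)=t(1-t)(Tq)'+\delta t\,Tq$. Therefore

$$
\lambda q_n=q_{n+1}+\{\delta t_0+n(1-2t_0)\}q_n+\beta_nq_{n-1},\qquad\beta_n=n(\delta-n+1)t_0(1-t_0).
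$$

The functional $\mathcal Lq=(Tq)(t_0)$ has $\mathcal Lq_0=1$ and $\mathcal Lq_n=0$ for $n\ge1$. By the recurrence, the $q_n$ are orthogonal for $\mathcal L$, and

$$
\mathcal L(q_n^2)=\beta_1\cdots\beta_n=n!\,(\delta)_n\{t_0(1-t_0)\}^n .
$$

Since $\beta_1,\dots,\beta_k>0$, the $r$-point Gauss rule exists (Chihara, 1978, Chapter I). That is, $q_r$ has simple real zeros $\lambda_j$, and there are $\gamma_j>0$ with $\mathcal Lq=\sum_j\gamma_jq(\lambda_j)$ whenever $\deg q<2r$. Put $f=M(u_0)\sum_j\gamma_je^{\lambda_j(u-u_0)}$. Then $f-M$ vanishes to order $2r$ at $u_0$, and

$$
(f-M)^{(2r)}(u_0)=q_r(D)^2(f-M)(u_0)=-M(u_0)\,\mathcal L(q_r^2).
$$

This gives (6). Let $J$ be the symmetric $r\times r$ Jacobi matrix of the recurrence. The leading principal minors of $kI-J$ are $q_1(k),\dots,q_r(k)$, which are positive by Step 2. So every $\lambda_j<k$. Reflection and uniqueness give $\lambda_j>\delta-k$.

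*Step 4: general nodes.* Let $\Omega$ be the set of $\mathbf u$ that admit an interpolant satisfying (4). It is nonempty by Step 3. Write the interpolation conditions with divided differences, as $[u_1,\dots,u_i](f-M)=0$ for $i\le2r$. Their Jacobian in the parameters is nonsingular, because a nonzero combination of the functions $e^{\lambda_ju}$ and $ue^{\lambda_ju}$ has at most $2r-1$ zeros. So $\Omega$ is open, and the parameters are continuous on it.

Along a convergent sequence in $\Omega$, the equation $f(u_1)=M(u_1)$ keeps the $a_j$ bounded. A subsequential limit $f$ has at most $r$ terms, and $f-M$ has $2r$ zeros. By Step 1 it has exactly $r$ terms, so its coefficients are positive and its exponents are distinct. By Steps 1 and 2, no exponent equals $k$. By reflection, none equals $\delta-k$. Hence $\Omega$ is closed, and $\Omega=\mathbb R^{2r}$.

Finally, (5) holds with $h=[u_1,\dots,u_{2r},u](f_{\mathbf u}-M)$. This function is continuous on $\mathbb R^{2r+1}$ and never vanishes, by Step 1. It is positive by (6). □

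We also need the classical canonical points of $L^1$ approximation; see Karlin and Studden (1966). We include the short argument.

**Lemma 6.** *Let $q$ be monic of degree $n$ with real roots. Let $\omega>0$ be a weight on an open interval $U$ against which every element of $\ker q(D)$ is integrable.*

*(a) There are unique points $u_1<\dots<u_n$ in $U$ such that $\chi=\operatorname{sgn}\prod_i(u-u_i)$ is orthogonal to $\ker q(D)$.*

*(b) If $F$ is smooth and $\omega$-integrable, and $q(D)F>0$ on $U$, then $\int_U\chi F\omega\,du>0$.*

*(c) Let $q$ and $\omega$ vary. If a basis of $\ker q(D)$, multiplied by $\omega$, converges in $L^1(U)$ to such a weighted basis for a limiting pair, then the points in (a) converge to those of that pair.*

*Proof.* Suppose that $G$ vanishes at $n$ distinct points $u_i$ and that $q(D)G>0$. Then $G$ has the sign of $\prod_i(u-u_i)$. Indeed, for a root $\lambda$ of $q$, the function $(D-\lambda)G$ vanishes between consecutive $u_i$. Its sign is known by induction on $n$, and this sign determines where $e^{-\lambda u}G$ increases.

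Applying this rule to factors of $q$ shows that $\ker q(D)$ contains a function with any prescribed pattern of fewer than $n$ sign changes. So no nonzero bounded function with fewer than $n$ sign changes is orthogonal to $\ker q(D)$.

The theorem of Hobby and Rice (1965) states that any $n$ integrable functions on an interval are annihilated by a $\pm1$-valued function with at most $n$ sign changes. This gives existence in (a). The difference of two solutions has fewer than $n$ sign changes, which gives uniqueness. For (b), subtract from $F$ its interpolant from $\ker q(D)$ at the $u_i$ and apply the sign rule. For (c), every subsequential limit of the sign functions has at most $n$ sign changes and is orthogonal to the limiting space. By (a), it is the canonical one. □

**Theorem 7.** *Suppose that $\delta$ is not an integer and $c\le1/2$. Let $g$ be bounded.*

*(i) If $S(g)\le2\lceil\delta\rceil$, then $g$ has no reversal at any $p\in[0,1]$.*

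*(ii) If $S(g)\le2\lceil\delta\rceil+1$, then $g$ has no reversal at any $p\in[c,1-c]$.*

*(iii) Both bounds are sharp. Some sample difference with $2\lceil\delta\rceil+1$ crossings has a reversal at $0$. For each $p\in[c,1-c]$, some sample difference with $2\lceil\delta\rceil+2$ crossings has a reversal at $p$.*

*Proof.* Let $\mathcal B_bg\ge0$ and $s=S(g)$. The case $s=0$ is trivial, so let $s\ge1$ and $\varepsilon g\prod_{i\le s}(u-u_i)\ge0$ almost everywhere. By (3), it is enough to find a positive measure $\mu$ on $I_p$ with

$$
\varepsilon\,(\hat\mu-M)\prod_{i\le s}(u-u_i)\le0\quad\text{on }\mathbb R. \tag{8}
$$

For (ii), we have $x,y\ge1$, so $[\delta-k,k]\subset I_p$. Add $2r-s\ge1$ nodes and apply Lemma 5. If $\varepsilon=1$, send one added node to $+\infty$ and the others to $-\infty$. If $\varepsilon=-1$, send them all to $-\infty$. The measures $\sum_ja_j\delta_{\lambda_j}$ representing the interpolants have bounded mass, because $f_{\mathbf u}(u_1)=M(u_1)$. By (5), any weak limit satisfies (8).

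For (i), we may assume $p\le1/2$ by symmetry. Then $y\ge1$ and $[0,k]\subset I_p$. There are now at least two added nodes. First send one of them to $-\infty$, holding the other $2r-1$ nodes fixed. The limit measure satisfies $\hat\mu(u_1)=M(u_1)$ and

$$
(\hat\mu-M)\prod_{i\le2r-1}(u-u_i)\ge0 .
$$

So $\hat\mu\le M$ near $-\infty$, where $M$ is bounded. Hence $\mu$ has no mass on negative exponents and is carried by $[0,k]$. Now send the remaining added nodes to infinity as before, and take a weak limit again.

For (iii), let $q(\lambda)=\{(\lambda)_r\}^2$ if $p\in[c,1-c]$, and let $q(\lambda)=\{(\lambda)_r\}^2/\lambda$ if $p=0$. In both cases $q\ge0$ on $I_p$. For $u<0$,

$$
q(D)M=\sum_{j\ge r}\binom\delta jq(j)e^{ju},
$$

and the first coefficient is negative. Choose a bounded interval $U$ on which $q(D)M<0$. Let $\chi$ be the sign function of Lemma 6 on $U$, extended by zero. That lemma gives $\int\chi M\omega\,du<0$ and $\int\chi e^{\lambda u}\omega\,du\ge0$ for $\lambda\in I_p$.

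By (1), for small $\eta>0$ the function $g=\chi+\eta1\{\chi>0\}$ has $\mathcal B_bg>0$ on $[0,1]$ and $\mathcal B_cg(p)<0$. Lemma 1 gives a sample difference with these properties and at most $\deg q$ crossings. By (i) and (ii), it has exactly that many. □

## 5 THE SIZE OF A REVERSAL

In this section, we measure a reversal relative to the uniform distance between the two PL quantile functions. Define

$$
\rho_{b,c}(p)=\sup\{-\mathcal B_cg(p):\ \|g\|_\infty\le1,\ \mathcal B_bg\ge0\text{ on }[0,1]\}.
$$

The supremum is the same over sample differences and over all measurable $g$, as one sees by applying Lemma 1 to $(1-\eta)g+\eta$. Let $\kappa_n$ be the minimum of $\mathrm E|P(Z)|$ over monic polynomials $P$ of degree $n$, where $Z$ is standard normal.

**Theorem 8.** *Suppose that $\delta$ is not an integer, and let $r=\lceil\delta\rceil+1$.*

*(i) If $c\le p\le1-c$, then*

$$
\rho_{b,c}(p)=\min_{\mathbf u\in\mathbb R^{2r}}\int|f_{\mathbf u}-M|\,\omega\,du\le\frac{2^{-\delta}}{p(1-p)}.
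$$

*(ii) If $\delta$ and $p\in(0,1)$ are fixed and $b\to0$, then*

$$
\rho_{b,c}(p)=\frac{\kappa_{2r}\,r!}{(2r)!}\,\big|\delta(\delta-1)\cdots(\delta-r+1)\big|\;b^{\,r}\,\{1+o(1)\}.
$$

*Proof.* By (3) and (4), $\rho_{b,c}(p)\le\int|f_{\mathbf u}-M|\omega\,du$ for every $\mathbf u$. We find nodes that give equality. The construction parallels the $L^1$ approximation of completely monotone functions by exponential sums (Braess, 1986).

Let $\Lambda$ be the simplex $\delta-k\le\lambda_1\le\dots\le\lambda_r\le k$. For a point of $\Lambda$, let $\mathbf u$ be the canonical points on $\mathbb R$ of $q(\lambda)=\prod_j(\lambda-\lambda_j)^2$ with weight $\omega$. The successive divided differences of $\lambda\mapsto e^{\lambda u}$ at the roots of $q$ form a basis of $\ker q(D)$. This basis is continuous in $L^1(\omega)$, because $\omega$ is proportional to $t^{x+1}(1-t)^{y+\delta+1}$. By Lemmas 5 and 6, the map sending the given point to the exponents of $f_{\mathbf u}$ is a continuous map of $\Lambda$ into itself.

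Brouwer's theorem gives a fixed point. At this point, the sign function $\chi$ is orthogonal to $f_{\mathbf u}$. Since $q\ge0$, Lemma 6 and (1) give $\mathcal B_b\chi\ge0$. By (5),

$$
-\mathcal B_c\chi(p)=\int\chi\,(f_{\mathbf u}-M)\,\omega\,du=\int|f_{\mathbf u}-M|\,\omega\,du .
$$

This proves the equality in (i).

For the bound in (i), let $f$ be the interpolant with all nodes at $0$, and take $q_r$ from Step 3 of Lemma 5 with $t_0=1/2$. For $u\ge0$,

$$
0\le q_r(D)(f-M)=|(\delta)_r|\,2^{-r}(e^u-1)^r(e^u+1)^{\delta-r}\le|(\delta)_r|\,2^{-r}e^{ku}.
$$

The function $f-M$ has zero initial data at $0$. It is therefore the convolution on $[0,\infty)$ of $q_r(D)(f-M)$ with $G=e^{\lambda_1\cdot}*\dots*e^{\lambda_r\cdot}$. Here $G\ge0$ and $\int_0^\infty G(v)e^{-kv}\,dv=1/q_r(k)$. By (7),

$$
q_r(k)=|(\delta)_r|\,\mathrm E\{Y^r-(Y-\tfrac12)^r\}\ge|(\delta)_r|\,(1-2^{-r}).
$$

Hence $0\le f-M\le e^{ku}/(2^r-1)$ for $u\ge0$. Since $M\ge e^{\delta u}$, reflection gives $0\le f/M-1\le2^{-\delta}e^{|u|}$ on $\mathbb R$. The bound now follows from

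$$
\int_0^1e^{|u|}K_c(t;p)\,dt\le\frac{x+1}y+\frac{y+1}x\le\frac1{p(1-p)}.
$$

For (ii), put $u_0=\log\{p/(1-p)\}$, $s=[b/\{p(1-p)\}]^{1/2}$ and $u=u_0+sz$. Under $K_c(\cdot\,;p)$, the density $\varphi_b$ of $z$ is proportional to

$$
\exp\{(x+1)u-(\ell+2)\log(1+e^u)\}.
$$

This exponent is concave. After subtracting its value at $z=0$, it tends locally uniformly to $-z^2/2$. Thus $\varphi_b$ tends to the standard normal density, and $\varphi_b(z)\le Ce^{-|z|}$ for small $b$.

Take the fixed point constructed above, with nodes $u_i=u_0+sz_i$. In the variable $z$, use as a basis the divided differences of $\theta\mapsto e^{\theta z}$ at the doubled points $s\lambda_j$. They tend to $z^i/i!$ for $0\le i<2r$ and are bounded by $|z|^ie^{ks|z|}$. The weight is proportional to $\varphi_b(z)M(u_0)/M(u)$, and $M(u_0)/M(u)\le e^{\delta s|z|}$. By Lemma 6(c), the $z_i$ converge to the canonical points $\zeta_i$ of the polynomials of degree below $2r$ under the normal weight. In particular, every node tends to $u_0$. By (5),

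$$
\rho_{b,c}(p)=s^{2r}\int\frac{h(\mathbf u,u_0+sz)}{M(u_0+sz)}\prod_i|z-z_i|\;\varphi_b(z)\,dz .
$$

The function $h$ equals $(f_{\mathbf u}-M)^{(2r)}/(2r)!$ at an intermediate point, and the parameters of $f_{\mathbf u}$ stay bounded. So the ratio in the integrand is at most $Ce^{Cs|z|}$. Dominated convergence and (6) give (ii), with $\mathrm E\prod_i|Z-\zeta_i|$ in place of $\kappa_{2r}$.

These two constants agree. For every monic $P$ of degree $2r$, orthogonality gives

$$
\mathrm E|P(Z)|\ge\mathrm E\Big\{P(Z)\operatorname{sgn}\prod_i(Z-\zeta_i)\Big\}=\mathrm E\prod_i|Z-\zeta_i| . \qquad\square
$$

The leading constant in (ii) does not depend on $p$, and the exponent of $b$ rises by one each time $\delta$ passes an integer.

We turn to complete reversals. Let $N(b,c)$ be the least number of crossings of a sample difference with a complete reversal. Let $R(b,c)$ be the supremum of those $\eta$ for which some sample difference with $\|g\|_\infty\le1$ has $\mathcal B_bg\ge\eta$ and $\mathcal B_cg\le-\eta$ on $[0,1]$.

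**Theorem 9.** *Suppose that $\delta$ is not an integer and $c\le1/2$. Put $L=1/b+\log(1/|\sin\pi\delta|)$. There is an absolute constant $C$ such that*

$$
2/b-6<N(b,c)\le CL,\qquad e^{-CL}\le R(b,c)\le32\cdot2^{-1/b}.
$$

*Proof.* Choose $c'\ge c$ with $1/c'\in[2,3)$ and $1/c-1/c'$ an integer. By (2), a complete reversal between $b$ and $c$ is also one between $b$ and $c'$, with at least the same margin. Since $1/b-1/c'>m-3$, Theorem 7(i) gives the lower bound on $N$. Theorem 8(i) at $p=1/2$ gives the upper bound on $R$.

For the other two bounds, let $\mathcal W$ be the set of functions $W=\hat\mu-M\hat\nu$. Here $\mu$ and $\nu$ are positive measures on $[0,m]$ and $[0,\ell]$ whose masses sum to one. Let $U=[-1,1]$, and let $C$ denote absolute constants that may change from line to line.

Continue $W$ along a fixed loop from $0$ around $\pi i$. It returns with the value $W_1(0)=\hat\mu(0)-e^{2\pi i\delta}2^\delta\hat\nu(0)$. Solving for $\hat\mu(0)$ and $\hat\nu(0)$ in terms of $W(0)$ and $W_1(0)$ gives

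$$
|W(0)|+|W_1(0)|\ge|\sin\pi\delta|. \tag{9}
$$

Consider the universal cover of the plane punctured at the odd multiples of $\pi i$. Fix a relatively compact domain in it that contains lifts of the loop and of the disc $|u|\le3$. On this domain $|W|\le e^{Cm}$. The two-constants theorem (Ransford, 1995) gives an absolute $\alpha>0$ with the following property: every analytic $F$ with $|F|\le1$ on the domain satisfies $|F|\le(\max_U|F|)^\alpha$ at both ends of the lifted loop. With (9), this yields $\max_U|W|\ge e^{-CL}$. Since $|W'|\le e^{Cm}$ on $U$, we also get $\int_U|W|\,du\ge e^{-CL}$.

Suppose that $W$ has $n$ zeros in $U$. Each corresponding Blaschke factor of the disc $|u|<3$ has modulus at most $3/5$ on $U$. Thus $\max_U|W|\le e^{Cm}(3/5)^n$, and $n\le CL$.

The set $\mathcal W$ is convex and compact in $L^1(U)$. Let $W$ have the least norm $\eta$ in it, and put $\chi=\operatorname{sgn}W$. Differentiating the norm along segments gives $\int_U\chi\tilde W\,du\ge\eta$ for all $\tilde W\in\mathcal W$. In particular,

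$$
\int_U\chi\,e^{\xi u}\,du\ge\eta\quad(0\le\xi\le m),\qquad
\int_U\chi\,Me^{\xi u}\,du\le-\eta\quad(0\le\xi\le\ell).
$$

Put $g=4^{-m-2}\chi/\{t(1-t)^{m+1}\}$ for $u\in U$, and $g=0$ elsewhere. Then $\|g\|_\infty\le1$ and $S(g)\le CL$. The beta functions in the kernels are at most one, so $\mathcal B_bg\ge4^{-m-2}\eta$ and $\mathcal B_cg\le-4^{-m-2}\eta$ on $[0,1]$. Lemma 1 completes the proof. □

## 6 AN ILLUSTRATIVE EXAMPLE

We take $b=0.4$ and $c=0.5$, so that $\delta=1/2$. Consider the two uncensored samples in Table 1.

Table 1: Two samples with a reversal at the median

| | | | | | |
|---|---|---|---|---|---|
| Sample 1 | 45 | 51 | 221 | 231 | 345 |
| Sample 2 | 10 | 120 | 130 | 300 | 310 |
| Difference $g$ | 35 | −69 | 91 | −69 | 35 |

At bandwidth $0.5$, the median weights are $0.104$, $0.248$, $0.296$, $0.248$ and $0.104$. They give $\mathcal B_cg(1/2)=-0.008$ exactly, so the second sample has the larger estimated median.

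At bandwidth $0.4$, the first curve is strictly higher at every level. By symmetry, $\mathcal B_bg(p)$ is a positive multiple of $\int g\cosh(\lambda u)K_b(t;1/2)\,dt$, with $\lambda=(p-1/2)/b$. As a function of $u^2$, $\cosh(\lambda u)$ is convex and nondecreasing. The function $g$ is negative between $u^2=\log^2(3/2)$ and $u^2=\log^24$, and positive outside.

Replacing $\cosh(\lambda u)$ by its chord through these two points can therefore only lower the integral. The chord is $\alpha+\beta\{u^2-\log^2(3/2)\}$ with $\alpha>0$ and $\beta\ge0$. Numerical evaluation gives

$$
\int_0^1g\,K_b(t;\tfrac12)\,dt\approx0.012,\qquad
\int_0^1g\,\{u^2-\log^2(3/2)\}\,K_b(t;\tfrac12)\,dt\approx0.29 .
$$

Both values are positive, so $\mathcal B_bg>0$ on $[0,1]$. The unsmoothed curves cross four times, which is the minimum by Theorem 7(ii).

Both sides of the dichotomy occur among the bandwidths of Park (2006). His simulation grid $0.01$, $0.02$, $0.05$, $0.1$, $0.2$, $0.5$ has integer reciprocals, so dominance at one of these values persists at all larger ones. His data example uses $0.01$, $0.16$, $0.40$ and $0.85$, and no two of their reciprocals differ by an integer. By Theorem 2, a single pair of samples can bring the four smoothed differences arbitrarily close to any four continuous functions.

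## 7 CONCLUDING REMARKS

We have shown that a larger bandwidth preserves every dominance between beta kernel quantile estimates exactly when the reciprocal bandwidth falls by an integer. A practical remedy is to select bandwidths from $\{1,1/2,1/3,\dots\}$. Rounding $1/b$ changes a small bandwidth by a relative amount $O(b)$, and it rules out reversals between any two rounded values. The results also apply to the regression smoother of Chen (2000) that uses this kernel, since that smoother is $\mathcal B_b$ applied to a step function of the responses.

Our bounds describe the worst case over all samples, and they show that reversals are small. We have not determined how often reversals occur under a given sampling model. The exact exponential rate of $R(b,c)$ also remains open.
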